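\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\tcbset{colback=blue!2!white}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\step}[2]{\begin{tcolorbox}[colback=white]{\bf #1 step:} #2\end{tcolorbox}}

\title{A Short Proof of the Regret Bound\\ for Regulating Greed Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a multi-armed bandit are scaled by a known function of time, exploration can be moved to the rounds where it is cheap. Trac\`a, Rudin and Yan do this with their $\varepsilon$-z greedy algorithm and bound its regret in finite time. We give a short proof of a stronger bound. The usual analysis shows that each arm is sampled often, and then that an arm sampled often is estimated well. We replace both parts by one observation: an exponential of the rewards of an arm shrinks in expectation in every round in which the arm has a chance of being played. The number of pulls is never estimated, and the only outside tool is Hoeffding's lemma for a single random variable. The proof removes one of the two terms in the original error bound and improves the other. The removed term is negative early in the game, where it can make the printed inequality false. Our bound holds at all times, and the same proof covers the Soft $\varepsilon$-greedy algorithm.
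\end{abstract}

\section{Introduction}

A shop that tries out a poor price loses little on a quiet day and a great deal on a busy one. \citet{TRY} model this with a multi-armed bandit in which the reward of round $t$ is scaled by a known multiplier $G(t)$. Their first algorithm, $\varepsilon$-z greedy, explores only while $G(t)$ is below a threshold $z$. Its regret bound, Theorem~1 of their paper, is the subject of this one.

Since mistakes have different costs in different rounds, the analysis needs, for every round, the probability that a suboptimal arm looks best. The difficulty is that each empirical mean is taken over a random number of samples, and this number depends on the samples themselves. The original proof sums over all possible sample sizes, cuts the sum in two, and treats the two parts with different concentration inequalities.

The sample size can be avoided altogether. Whether an average exceeds a number $c$ depends only on the sign of the \emph{sum} of the differences between the rewards and $c$. We follow an exponential of that sum from one round to the next. It stays fixed when the arm is not played, and it shrinks in expectation when the arm is played. A lower bound on the chance of playing the arm therefore gives a contraction in each round, and multiplying these contractions gives the error probability.

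This paper contributes: i.~a proof of the $\varepsilon$-z greedy regret bound by this argument; ii.~a smaller bound under weaker conditions, which also repairs the original statement in the early rounds; iii.~the same improvements for the Soft $\varepsilon$-greedy algorithm. Table~\ref{tab} shows where each result is stated and proved. The UCB, variable pool and mortal algorithms of \citet{TRY} have separate theorems, which we do not treat.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|c|}
\hline
{\bf Section} & {\bf Algorithm} & {\bf Result} & {\bf Proof}\\
\hline
\ref{sec:z} & $\varepsilon$-z greedy & Theorem \ref{thm:z}: regret bound & Appendix \ref{app:z}\\
 & & Corollary \ref{cor:z}: the original bound & Section \ref{sec:compare}\\
\hline
\ref{sec:soft} & Soft $\varepsilon$-greedy & Theorem \ref{thm:soft}: regret bound & Appendix \ref{app:soft}\\
\hline
\end{tabular}
\caption{Guide to the results. All of them rest on Proposition \ref{prop}.}\label{tab}
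\end{table}

\section{Related Work}

The closest work is \citet{TRY}, from which we take the model, the algorithms and the form of the bounds. Their proof adapts the analysis of $\varepsilon$-greedy by \citet[Theorem~3]{ACF}. We keep three elementary ingredients of these proofs: the decomposition of the regret by rounds, the comparison of two empirical means with the midpoint of the true means, and the estimate of a harmonic sum. What we replace is the probabilistic core. It consists of Hoeffding's inequality at every sample size, a cutoff on the sample size, a geometric series above the cutoff, and, below it, an independence argument and Bernstein's inequality for the number of exploratory pulls.

Related analyses also go through the number of pulls. \citet{WGL} study a UCB policy in essentially the same model by bounding this number from below. \citet{QGZ} replace random exploration by a deterministic forcing rule and count the forced pulls. \citet{SM} keep count of the exploratory draws in an $\varepsilon$-greedy phase.

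Exponential supermartingales are a standard tool for adaptively sampled means; see, for example, \citet{GC} and \citet{SRR}. They make the sum over sample sizes unnecessary, but the resulting bound still involves the random number of pulls, which is then controlled separately. Thus \citet{GX} treat $\varepsilon$-greedy with a martingale bound for the rewards and a Chernoff bound for the exploration. Our process is the standard supermartingale with a factor that depends on the number of pulls left out. Without that factor it contracts, so neither a cutoff nor a second inequality is needed. Bounding a tail through the one-step drift of an exponential is itself a classical idea \citep{Hajek}. It is also the usual way to bound the number of successes in dependent trials, as in \citet[Lemma~B.2]{Saerens}. We claim only its use here, where a single drift inequality accounts for the rewards and the exploration together. We know of no earlier analysis of $\varepsilon$-greedy that proceeds in this way.

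\section{Regret bounds for regulating greed over time}

\subsection{Problem setup}

There are $m\ge2$ arms, $n\ge m$ rounds, and a deterministic multiplier $G(t)\ge0$. In round $t$ the player selects an arm $I_t$. If $I_t=j$, the player observes a fresh draw $X_j(t)$ from the distribution of arm $j$ and earns $G(t)X_j(t)$. Unscaled rewards lie in $[0,1]$, which is the normalization used in the proof of \citet{TRY}. We write $\F_t$ for the history of arms and rewards through round $t$.

Let $\mu_j$ be the mean of arm $j$, let $*$ be an arm with the largest mean, and let $\Delta_j=\mu_*-\mu_j$. The mean regret is
\begin{equation}\label{eq:regret}
\E[R_n]=\sum_{t=1}^n G(t)\sum_{j:\mu_j<\mu_*}\Delta_j\,\P(I_t=j).
\end{equation}
Every policy below starts by playing arm $j$ in round $j$, for $j=1,\dots,m$. For $t>m$, let $\widehat X_j(t)$ be the average of the unscaled rewards obtained from arm $j$ before round $t$. To \emph{exploit} is to play an arm that maximizes $\widehat X_j(t)$, with ties broken by any rule. To \emph{explore} is to play a uniformly random arm. The decision to explore, and the arm then chosen, are independent of the past.

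\subsection{The $\varepsilon$-greedy algorithm with a threshold}\label{sec:z}

Fix a threshold $z$ and a constant $k$. Put
\[
\tilde t=\#\{s\le t: G(s)<z\},\qquad \varepsilon_t=\min\{1,km/\tilde t\},
\]
with $\varepsilon_t=1$ if $\tilde t=0$.

\begin{tcolorbox}[colback=white]
{\bf Algorithm 1: $\varepsilon$-z greedy} \citep{TRY}.\\
Play each arm once. Then, for $t=m+1,\dots,n$:
\begin{itemize}
\item if $G(t)<z$, explore with probability $\varepsilon_t$ and exploit otherwise;
\item if $G(t)\ge z$, exploit.
\end{itemize}
\end{tcolorbox}

For a suboptimal arm $j$, define
\begin{equation}\label{eq:b}
\rho_j=1-e^{-\Delta_j^2/2},\qquad
b_j(u)=\begin{cases}
1 & \text{if } 0\le u\le km,\\[2pt]
\min\left\{1,\;2\left(\dfrac{u}{km}\right)^{-k\rho_j}\right\} & \text{if } u>km.
\end{cases}
\end{equation}
The next theorem is proved in Appendix \ref{app:z}.

\begin{tcolorbox}
\begin{theorem}[Regret of $\varepsilon$-z greedy]\label{thm:z}
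For every $k\ge2$, Algorithm~1 satisfies
\begin{align}
\E[R_n]\le{}&\sum_{j=1}^m G(j)\Delta_j\label{eq:init}\\
&+\sum_{t=m+1}^n G(t)\ONE_{\{G(t)<z\}}\sum_{j:\mu_j<\mu_*}\Delta_j\left(\frac{\varepsilon_t}{m}+(1-\varepsilon_t)\,b_j(\tilde t)\right)\label{eq:low}\\
&+\sum_{t=m+1}^n G(t)\ONE_{\{G(t)\ge z\}}\sum_{j:\mu_j<\mu_*}\Delta_j\,b_j(\tilde t).\label{eq:high}
\end{align}
\end{theorem}
\end{tcolorbox}

Line \eqref{eq:init} is the cost of the first $m$ rounds. Lines \eqref{eq:low} and \eqref{eq:high} account for the later rounds below and above the threshold. In both, $b_j(\tilde t)$ bounds the probability that arm $j$ looks at least as good as the best arm.

The inequality $1-e^{-x}\ge x-x^2/2\ge 3x/4$, valid for $0\le x\le 1/2$, gives
\begin{equation}\label{eq:rho}
\rho_j\ge\tfrac38\Delta_j^2 .
\end{equation}
Hence $b_j(u)=o(1/u)$ as soon as $k>8/(3\Delta_j^2)$. To obtain this rate, \citet{TRY} assume that $k>10$ and that $k>4/\Delta_j^2$ for every suboptimal $j$.

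\subsubsection{Comparison with the original bound}\label{sec:compare}

Theorem~1 of \citet{TRY} is the inequality \eqref{eq:init}--\eqref{eq:high}, under the assumptions on $k$ just mentioned, with $b_j$ replaced by
\begin{equation}\label{eq:beta}
\beta_j(u)=k\left(\frac{u}{mke}\right)^{-k/10}\log\left(\frac{u}{mke}\right)+\frac{4}{\Delta_j^2}\left(\frac{u}{mke}\right)^{-k\Delta_j^2/4}.
\end{equation}
The second term alone is enough. By \eqref{eq:b}, \eqref{eq:rho} and $\Delta_j\le1$,
\begin{equation}\label{eq:dominate}
b_j(u)\le 2\left(\frac{u}{km}\right)^{-k\Delta_j^2/4}\le\frac{4}{\Delta_j^2}\left(\frac{u}{mke}\right)^{-k\Delta_j^2/4}\qquad\text{for all } u>0.
\end{equation}
The first term of \eqref{eq:beta} is nonnegative for $u\ge mke$. For $u<mke$ it is negative, although it is meant to bound a probability, and Section~\ref{sec:example} shows that the printed inequality can then fail. We therefore let $\beta_j^+$ be \eqref{eq:beta} with the logarithm replaced by its positive part. At $u=0$, where the formula is undefined, we set $\beta_j^+(0)=1$. Then \eqref{eq:dominate} gives $b_j\le\beta_j^+$ everywhere, which proves the following.

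\begin{tcolorbox}
\begin{corollary}[The bound of Trac\`a, Rudin and Yan]\label{cor:z}
For every $k\ge2$, the inequality \eqref{eq:init}--\eqref{eq:high} holds with $\beta_j^+(\tilde t)$ in place of $b_j(\tilde t)$ in all rounds. Here $\beta_j^+(\tilde t)=\beta_j(\tilde t)$ whenever $\tilde t\ge mke$.
\end{corollary}
\end{tcolorbox}

Since $b_j\le1$, the unmodified $\beta_j(\tilde t)$ may also be used in every earlier round in which it is at least $1$.

\subsubsection{A simple scenario in which the correction is needed}\label{sec:example}

Take two Bernoulli arms with means $3/4$ and $1/4$, so that $\Delta_2=1/2$, and take $k=20$. This satisfies the original assumptions. Let $n=41$ and $z=2$, with $G(t)=1$ for $t\le40$ and $G(41)=2$. Line \eqref{eq:init} equals $1/2$. Since $\varepsilon_t=1$ for $t\le 40$, line \eqref{eq:low} equals $38/4$. In the last round $\tilde t=40=km$. With the unmodified formula \eqref{eq:beta}, the bound would be
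\[
10+\beta_2(40)=10-20e^2+16e^{5/4}<-80,
\]
whereas the mean regret is nonnegative.

\subsection{Soft $\varepsilon$-greedy algorithm}\label{sec:soft}

The second algorithm of \citet{TRY} has no threshold. For $G>0$ and $n>m$, put
\[
\psi(t)=\frac{\log(1+1/G(t))}{\log\left(1+1/\min_{m<s\le n}G(s)\right)},\qquad \gamma=\min_{m<s\le n}\psi(s)\in(0,1].
\]

\begin{tcolorbox}[colback=white]
{\bf Algorithm 2: Soft $\varepsilon$-greedy} \citep{TRY}.\\
Play each arm once. Then, for $t=m+1,\dots,n$, explore with probability $\varepsilon_t=\min\{\psi(t),km/t\}$ and exploit otherwise.
\end{tcolorbox}

\begin{tcolorbox}
\begin{theorem}[Regret of Soft $\varepsilon$-greedy]\label{thm:soft}
For every $k\ge2$, Algorithm~2 satisfies
\[
\E[R_n]\le\sum_{j=1}^m G(j)\Delta_j+\sum_{t=m+1}^n G(t)\sum_{j:\mu_j<\mu_*}\Delta_j\left(\frac{\varepsilon_t}{m}+(1-\varepsilon_t)\,b_j(\gamma t)\right).
\]
\end{theorem}
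\end{tcolorbox}

The proof is in Appendix \ref{app:soft}. The bound in Section~3.3 of \citet{TRY} has $\beta_j(\gamma t)$ in place of $b_j(\gamma t)$. It follows from \eqref{eq:dominate}, with the same correction of the logarithm when $\gamma t<mke$.

\section{Conclusions}

To bound the regret of these algorithms, one does not need to know how often an arm has been played. It is enough to add up the probabilities with which it was guaranteed to be played. The threshold and the function $\psi$ affect the error probability only through this deterministic sum. Any other deterministic schedule of exploration probabilities can therefore be analyzed by evaluating the corresponding sum and applying Proposition~\ref{prop}.

\appendix

\section{Regret bound for the $\varepsilon$-z greedy algorithm}\label{app:z}

We use Hoeffding's lemma\footnote{For completeness: the logarithm of the left side of \eqref{eq:hoeffding} and its first derivative vanish at $\lambda=0$. Its second derivative is the variance of $X$ under an exponentially tilted law on $[0,1]$, so it is at most $1/4$. Taylor's theorem gives \eqref{eq:hoeffding}.} \citep{Hoeffding}: if $X\in[0,1]$ has mean $\mu$, then
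\begin{equation}\label{eq:hoeffding}
\E\,e^{\lambda(X-\mu)}\le e^{\lambda^2/8}\qquad\text{for all real }\lambda.
\end{equation}

\begin{tcolorbox}
\begin{proposition}\label{prop}
Let $p_1,\dots,p_n\ge0$ be constants such that $\P(I_s=i\mid\F_{s-1})\ge p_s$ for every arm $i$ and round $s$. Put $L_t=\sum_{s<t}p_s$. Then, for every suboptimal arm $j$ and every round $t>m$,
\[
\P\left(\widehat X_j(t)\ge\widehat X_*(t)\right)\le 2e^{-\rho_jL_t}.
\]
\end{proposition}
\end{tcolorbox}

\begin{proof}
Let $c=(\mu_j+\mu_*)/2$. For $i\in\{j,*\}$, put $d_i=c-\mu_i$, so that $d_j=\Delta_j/2=-d_*$, and define
\[
Z_i(s)=\exp\left(4d_i\sum_{r\le s:\;I_r=i}\bigl(X_i(r)-c\bigr)\right),\qquad Z_i(0)=1.
\]
If arm $i$ is not played in round $s$, then $Z_i$ does not change. If it is played, then $Z_i$ is multiplied by $e^{4d_i(X_i(s)-c)}=e^{-4d_i^2}e^{4d_i(X_i(s)-\mu_i)}$. By \eqref{eq:hoeffding}, the mean of this factor given $\F_{s-1}$ and $I_s=i$ is at most $e^{-4d_i^2+2d_i^2}=1-\rho_j$. Therefore
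\[
\E[Z_i(s)\mid\F_{s-1}]\le\bigl(1-\rho_j\,\P(I_s=i\mid\F_{s-1})\bigr)Z_i(s-1)\le e^{-\rho_jp_s}Z_i(s-1),
\]
and by induction $\E\,Z_i(t-1)\le e^{-\rho_jL_t}$.

If $\widehat X_j(t)\ge\widehat X_*(t)$, then $\widehat X_j(t)\ge c$ or $\widehat X_*(t)\le c$. These two events are exactly $\{Z_j(t-1)\ge1\}$ and $\{Z_*(t-1)\ge1\}$. By Markov's inequality, each has probability at most $e^{-\rho_jL_t}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:z}.} Fix a round $t>m$ and a suboptimal arm $j$.

\step{First}{$\P\bigl(\widehat X_j(t)\ge\widehat X_*(t)\bigr)\le b_j(\tilde t)$.}
This is trivial if $\tilde t\le km$, so let $\tilde t>km$. Proposition~\ref{prop} applies with $p_s=\varepsilon_s/m$ when $s>m$ and $G(s)<z$, and with $p_s=0$ otherwise. For $m<\ell<\tilde t$, the $\ell$-th round below the threshold comes after round $m$ and before round $t$, and it contributes $\min\{1/m,k/\ell\}$ to $L_t$. This expression is nonincreasing in $\ell$, and $km\ge m+1$, so
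\begin{equation}\label{eq:mass}
L_t\ge\sum_{\ell=m+1}^{\tilde t-1}\min\left\{\frac1m,\frac k\ell\right\}\ge\int_{km}^{\tilde t}\frac kx\,dx=k\log\frac{\tilde t}{km}.
\end{equation}
The probability is therefore at most $2(\tilde t/(km))^{-k\rho_j}$, and it is also at most $1$.

\step{Second}{Summing over rounds.}
Exploitation can select arm $j$ only if $\widehat X_j(t)\ge\widehat X_*(t)$, and the decision to explore is independent of this event. Hence
\[
\P(I_t=j)\le\begin{cases}
\varepsilon_t/m+(1-\varepsilon_t)\,b_j(\tilde t)&\text{if }G(t)<z,\\
b_j(\tilde t)&\text{if }G(t)\ge z.
\end{cases}
\]
Substituting in \eqref{eq:regret} gives \eqref{eq:low} and \eqref{eq:high}. The first $m$ rounds give \eqref{eq:init}.\hfill$\square$

\begin{remark}
A remark in Appendix~A of \citet{TRY} gives a separate estimate, exponential in $\tilde t$, for the start of the game. This follows too. For $\tilde t\le km$, the first inequality in \eqref{eq:mass} still holds and gives $L_t\ge(\tilde t-m-1)/m\ge\tilde t/m-3/2$. Proposition~\ref{prop} then bounds the error probability by $2e^{-\Delta_j^2L_t/4}\le3e^{-\Delta_j^2\tilde t/(4m)}$. Their estimate, summed over the two arms, is at least $(4/\Delta_j^2)e^{-\Delta_j^2\tilde t/(4m)}$.
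\end{remark}

\section{Regret bound for the Soft $\varepsilon$-greedy algorithm}\label{app:soft}

\noindent{\bf Proof of Theorem \ref{thm:soft}.} Fix a round $t>m$ and a suboptimal arm $j$.

\step{First}{$\P\bigl(\widehat X_j(t)\ge\widehat X_*(t)\bigr)\le b_j(\gamma t)$.}
We may assume $\gamma t>km$. Take $p_s=\varepsilon_s/m$ for $s>m$, and $p_s=0$ otherwise. Since $km/\gamma\ge m+1$,
\[
L_t\ge\sum_{s=m+1}^{t-1}\min\left\{\frac\gamma m,\frac ks\right\}\ge\int_{km/\gamma}^{t}\frac kx\,dx=k\log\frac{\gamma t}{km},
\]
and Proposition~\ref{prop} gives the claim.

\step{Second}{Summing over rounds.}
As in Appendix~\ref{app:z}, $\P(I_t=j)\le\varepsilon_t/m+(1-\varepsilon_t)\,b_j(\gamma t)$. Substituting in \eqref{eq:regret} completes the proof.\hfill$\square$

\section{Notation summary}

\begin{itemize}\setlength{\itemsep}{0pt}
\item $b_j$, $\beta_j$: the new error bound \eqref{eq:b} and the original one \eqref{eq:beta};
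\item $\Delta_j$, $\rho_j$: the gap $\mu_*-\mu_j$ and the contraction rate $1-e^{-\Delta_j^2/2}$;
\item $G$, $z$, $\tilde t$: the multiplier, the threshold, and the number of rounds $s\le t$ with $G(s)<z$;
\item $k$, $m$, $n$: the exploration constant, the number of arms, and the number of rounds;
\item $p_s$, $L_t$: a lower bound on the conditional probability of each arm in round $s$, and the sum of these bounds over $s<t$;
\item $\psi$, $\gamma$: the cap on the exploration probability in Algorithm~2, and its minimum.
\end{itemize}

\end{document}
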